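# Universal Near-Optimality of Operator-Like Wavelets for Coding and Denoising Sparse Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** For symmetric-α-stable (SαS) AR(1) processes with α < 2, Pad and Unser proved that operator-like wavelets outperform sinusoids. They also found numerically that no orthonormal basis does much better. We prove that such wavelets are optimal among all bases up to a constant factor, and that this factor does not depend on the statistics of the innovation. The signal solves $\mathrm Ls=w$ in the continuous domain, where $\mathrm L$ is elliptic of any order $\gamma>d/2$ in any dimension $d$. The innovation $w$ may be any Lévy white noise. It may also have strong dependencies: every Gaussian noise with a stationary random variance and every stationary shot noise with independent signs is covered. If a transform coder in any orthonormal basis, or in any Riesz basis with given bounds, reaches a distortion with $R$ bits, then a wavelet coder reaches it with $C(R+1)$ bits. The same holds for the information criterion of independent-component analysis (ICA) of the noisy signal. For symmetric unimodal white noises, it also holds for Bayesian denoising, with no logarithmic loss. Conversely, a basis that is near-optimal for one non-Gaussian stable noise must be wavelet-like.

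## I. Introduction

Most practical coders and denoisers expand the signal in a basis and then treat the coefficients one at a time. When the signal is Gaussian, the right basis is given by the Karhunen-Loève transform (KLT), whose coefficients are independent. For other signals the KLT can be far from optimal [2], and the best basis depends, in principle, on the entire law of the process.

Experience suggests that this dependence is weak, since the same wavelet bases serve for very different data. Moreover, bases that are learned from natural images [3], or from Meyer's ramp process [4], resemble wavelets.

Theory explains only part of this. Donoho [5] showed that unconditional bases are optimal in the worst case over a class of functions, which does not identify the best basis for a given random source. Wavelet approximation rates are known for piecewise-stationary processes [6], generalized Lévy processes [7], and compound-Poisson processes [8], but these works do not compare wavelets with all other bases. For the ramp, Wagner and Ballé [9] found that distortion $\varepsilon$ requires entropy $\log(1/\varepsilon)+O(1)$, whereas a KLT coder spends order $1/\varepsilon$. Wavelet coders spend order $\log^2(1/\varepsilon)$ on signals of this type [10].

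The closest work is that of Pad and Unser [1]. Within the innovation model of [11], they posed the problem of optimizing the basis for two criteria, one for compression and one for denoising. For sampled SαS AR(1) processes, they proved that operator-like wavelets beat the discrete cosine transform, and they treated the other bases numerically. They left open the extension to other white noises, to higher-order operators, and to the continuous domain.

In this paper, we compare wavelets with all bases in all three of these settings. We also remove the assumption that the innovation is independent from point to point. This matters for applications, because the local variance of natural signals is strongly correlated [12]. The competing basis may be tuned to the law of the signal and to the target distortion. It still gains at most a constant factor over one fixed wavelet basis.

The main step is a lower bound for arbitrary bases. We take the indices of the significant coefficients of many independent realizations, pool them in two groups, and show that the two pools must share many indices. The device of intersecting two random sets and summing over their sizes comes from Pippenger's bound for superconcentrators [13]; see also [14]. The quantity that we attach to a dyadic cube goes back to Birman and Solomyak [15].

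The performance measures are defined in Section II, and the model and the wavelets in Section III. Section IV gives the lower bound. The main theorems are stated in Section V and discussed in Section VI. Their proofs are in the appendices.

## II. Performance Measures

Let $\Omega=[0,1)^d$. Functions are real, and $\log$ is the natural logarithm. A *basis with bound* $\Lambda$ is a Riesz basis $B=(b_n)$ of $L_2(\Omega)$, made of unit vectors, such that
$$\Lambda^{-1}\|f\|_2^2\le\sum_n\langle f,b_n\rangle^2\le\Lambda\|f\|_2^2 .$$
Orthonormal bases correspond to $\Lambda=1$. The coefficients of a random signal $s$ are $y_n=\langle s,b_n\rangle$. Adding white Gaussian noise of level $\sigma$ gives an observation $\tilde s$ with coefficients $\tilde y_n=y_n+\sigma z_n$, where each $z_n$ is standard normal and independent of $s$.

*1) Compression in a Given Basis:* A transform coder replaces each $y_n$ by a discrete random variable $\hat y_n$ and entropy-codes these variables separately. It outputs the function $\hat s$ whose coefficients are the $\hat y_n$. Its best performance is
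$$\mathrm{Rate}_\varepsilon(B)=\inf\Big\{\sum_n\mathbb H(\hat y_n):\ \mathbb E\|s-\hat s\|_2^2\le\varepsilon\Big\},\tag{1}$$
where $\mathbb H$ is the entropy. We allow $\hat y_n$ to depend on the whole signal.

A companion measure, written with the mutual information $\mathbb I$, is
$$\mathrm I_\sigma(B)=\sum_n\mathbb I(y_n;\tilde y_n).\tag{2}$$
For an orthonormal basis, the chain rule gives
$$\mathrm I_\sigma(B)=\mathbb I(s;\tilde s)+\mathbb D\Big(p_{\tilde{\mathbf y}}\,\Big\|\,\prod_np_{\tilde y_n}\Big).\tag{3}$$
The first term does not involve $B$. The second is the Kullback-Leibler criterion of [1], applied to the noisy signal. Thus, to minimize (2) over orthonormal bases is to perform ICA.

*2) Denoising in a Given Basis:* The second criterion of [1] is the error of the best coefficient-wise estimator,
$$\mathrm{MSE}_\sigma(B)=\sum_n\mathbb E\big(y_n-\mathbb E[y_n|\tilde y_n]\big)^2 .\tag{4}$$
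It equals the error in $L_2(\Omega)$ up to the factor $\Lambda$. We also use
$$\mathrm S_\sigma(B)=\sum_n\mathbb E\min(1,y_n^2/\sigma^2).\tag{5}$$
The quantity $\sigma^2\mathrm S_\sigma(B)$ is the error of an oracle that knows which coefficients exceed the noise level [16].

## III. Modeling and Wavelet Analysis of Sparse Processes

### A. Processes with Dependent Innovations

Fix $\gamma>d/2$ and put $\beta=2\gamma-d>0$. We describe the operator $\mathrm L$ and its boundary conditions through the adjoint. We assume that $\mathrm L^*$ is a linear bijection from a space $V$ onto $L_2(\Omega)$, where $C_c^\infty((0,1)^d)\subset V\subset H^\gamma(\Omega)$, and that
$$\|g\|_{H^\gamma(\Omega)}\le C\|\mathrm L^*g\|_2\quad(g\in V),\qquad\|\mathrm L^*u\|_2\le C\|u\|_{H^\gamma(\mathbb R^d)}\quad(u\in C_c^\infty((0,1)^d)).\tag{6}$$
This covers ordinary differential operators with constant coefficients and zero initial conditions, such as the AR(1) operator $\mathrm D+\kappa\,\mathrm{Id}$. It also covers invertible elliptic operators on the torus, such as $(\mathrm{Id}-\Delta)^{\gamma/2}$.

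An innovation is a family of random variables $\langle w,g\rangle$ that is linear in $g\in V$. Let $\mathcal D_j$ be the set of the $2^{jd}$ half-open dyadic cubes of side $2^{-j}$ in $\Omega$. We call $w$ *admissible* if there is a random finite measure $\mu$ on $\Omega$ with two properties.

- Given $\mu$, each $\langle w,g\rangle$ is symmetric, has variance $\mu(g^2)=\int g^2\,\mathrm d\mu$, and has fourth moment at most $3\mu(g^2)^2$.
- For each $j$, the law of $\mu(J)$ is the same for all $J\in\mathcal D_j$.

No independence, mixing, or moment condition is imposed on $\mu$. One example is a noise that is Gaussian with variance measure $\mu$, given a stationary random measure $\mu$. Another is $\sum_i\pm a_i\delta_{x_i}$, where $(x_i,a_i)$ is a stationary marked point process with $\sum_ia_i^2<\infty$ on $\Omega$, and the signs are independent and fair.

By the Lévy-Itô decomposition, every symmetric Lévy white noise is admissible. If it has Gaussian variance $b$ and Lévy measure $\nu$, then
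$$\mu=b\,\mathrm dx+\sum_ia_i^2\delta_{x_i},\tag{7}$$
where $(x_i,a_i)$ is a Poisson process of intensity $\mathrm dx\,\nu(\mathrm da)$.

The signal $s=\mathrm L^{-1}w$ is defined by $\langle s,\mathrm L^*g\rangle=\langle w,g\rangle$. Thus
$$y_n=\langle w,g_n\rangle,\qquad g_n=(\mathrm L^*)^{-1}b_n .$$
We call $g_n$ the *kernel* of $b_n$. By (6) and the Sobolev embedding, $\sum_ng_n(x)^2$ is bounded on $\Omega$. Hence $s\in L_2(\Omega)$ almost surely.

### B. Operator-Like Wavelets

An *operator-like wavelet basis* is a Riesz basis $\Psi=\bigcup_{j\ge0}\Psi_j$ of unit vectors such that, for some integer $m$:

- $\Psi_j$ has at most $m2^{jd}$ elements;
- the kernel of each $\psi\in\Psi_j$ is bounded by $m2^{-j\beta/2}$ and vanishes outside $m$ cubes of $\mathcal D_j$.

We call $\Psi$ *self-similar* if, from some level $j_1$ on, each kernel satisfies
$$m^{-1}2^{-j\beta/2}|\phi(2^jx-k)|\le|g(x)|\le m2^{-j\beta/2}|\phi(2^jx-k)|.\tag{8}$$
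Here $k$ is a shift, $\phi$ is one of finitely many bounded and compactly supported profiles, and $x$ is taken modulo 1 in the periodic case. This property is needed only for denoising.

*Orthonormal wavelets on the interval.* Let $\mathrm L$ be an ordinary differential operator of order $\gamma$ with constant coefficients and impulse response $\rho$. Let $E_j$ be the space of functions that solve $\mathrm Lf=0$ on each interval of $\mathcal D_j$. These spaces are nested and their union is dense. Take an orthonormal basis of $E_0$. For each $J\in\mathcal D_j$, add an orthonormal basis of the $\gamma$-dimensional space of functions in $E_{j+1}$ that are supported in $J$ and orthogonal to $E_j$.

The kernel of such a function $\psi$ is $g(x)=\int_x^1\rho(t-x)\psi(t)\,\mathrm dt$. It vanishes to the right of $J$, and it vanishes to the left of $J$ by orthogonality. On $J$, it is bounded by $\|\rho\|_{L_2(0,2^{-j})}\le C2^{-j\beta/2}$.

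For $\mathrm L=\mathrm D+\kappa\,\mathrm{Id}$, this is the basis used in [1] and introduced in [17]. Its kernels are multiples of $\sinh(\kappa\operatorname{dist}(x,\partial J))$ on $J$, so it is self-similar with a tent profile. For $\mathrm L=\mathrm D^\gamma$, we obtain the Haar and Alpert bases [18], which are also self-similar.

*Wavelets on the torus.* Let $V=H^\gamma(\mathbb T^d)$, and let $\phi_{j,k}$ be periodized Daubechies wavelets of regularity greater than $\gamma$. The functions $2^{-j\gamma}\phi_{j,k}$, together with the constant, form a Riesz basis of $V$ [19]. Their images under $\mathrm L^*$, once normalized, therefore form a self-similar operator-like wavelet basis. This is the vaguelette construction of [20].

From now on, $\mathrm L$, $\Psi$, and $\Lambda$ are fixed. Unless we say otherwise, the symbols $C$, $\lesssim$, and $\asymp$ involve constants that depend on these three objects only.

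Finally, we need a family of test signals. Fix a nonzero $h\in C_c^\infty((0,1)^d)$ that is orthogonal to the polynomials of degree less than $\gamma$. For $J=2^{-j}(k+\Omega)$, define $u_J\in L_2(\Omega)$ by
$$\langle u_J,\mathrm L^*g\rangle=\lambda_J(g):=2^{j(d+\beta/2)}\int g(x)h(2^jx-k)\,\mathrm dx .\tag{9}$$
We show in Appendix B that $\|u_J\|_2\asymp1$. When $\mathrm L=\mathrm D^\gamma$, we have $u_J=2^{j/2}u(2^j\cdot-k)$ with $u^{(\gamma)}=h$, so the $u_J$ can be ordinary smooth wavelets.

## IV. A Lower Bound for All Transformations

We first reduce the criteria to a common form. Let $F_0(p)=p$ and $F_1(p)=p\log(\mathrm e/p)$. For a random variable $X\ge0$, set
$$\Phi_i(X)=\inf_G\big\{F_i(\mathbb P(G))+\mathbb E[X\mathbf 1_{G^c}]\big\},\tag{10}$$
where $G$ runs over events. One may think of a coefficient of energy $X$ that is kept on $G$ and discarded otherwise. Then $F_0$ counts the coefficient, while $F_1$ pays for signaling its presence.

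Since $F_1(p)=\inf_{\theta\ge0}(\mathrm e^{-\theta}+\theta p)$, we have
$$\Phi_0(X)=\mathbb E\min(1,X),\qquad\Phi_1(X)=\min_{0\le\theta\le\infty}\big\{\mathrm e^{-\theta}+\mathbb E\min(\theta,X)\big\}.\tag{11}$$
Hence $\Phi_i(X)$ depends only on the law of $X$, and the infimum in (10) is attained by an event $\{X>\theta\}$. Also, $\Phi_0\le\Phi_1\le1$. Each $\Phi_i$ is monotone and subadditive, and $\Phi_i(aX)\le a\Phi_i(X)$ for $a\ge1$.

For a real random variable $y$, let $\mathrm Q(y)=\inf\{\mathbb H(\hat y)+\mathbb E(y-\hat y)^2\}$, where $\hat y$ runs over discrete random variables. Let $z$ be an independent standard normal variable.

**Property 1 (Cost of one coefficient).**

(a) *If $w$ is admissible and $y=\langle w,g\rangle$, then $\Phi_i(y^2)\le\Phi_i(\mu(g^2))\le12\,\Phi_i(y^2)$.*

(b) *For every $y$, we have $\mathbb I(y;y+z)\le\mathrm Q(y)\le4\Phi_1(y^2)+\mathbb E\log(1+y^2)$. The last bound is met by a uniform quantizer with a dead zone.*

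(c) *If $y$ is symmetric, then $\Phi_1(y^2)\le C\,\mathbb I(y;y+z)$ with an absolute constant $C$.*

The proof is in Appendix A. Now, for $J\in\mathcal D_j$, put $X_J=2^{-j\beta}\mu(J)/\sigma^2$, and write $X_j$ for a variable with this law. Define
$$T_i(\sigma)=\sum_{j\ge0}2^{jd}\,\Phi_i(X_j).\tag{12}$$
No basis appears in (12). Nevertheless, it bounds the cost of every basis from below.

**Proposition 1.** *For every admissible innovation, every basis with bound $\Lambda$, and $i=0,1$,*
$$T_i(\sigma)\lesssim\sum_n\Phi_i\big(\mu(g_n^2)/\sigma^2\big).$$

The proof is in Appendix B-A. The difficulty can be seen with a single impulse at a random location. Given $\mu$, the signal then has a covariance of rank one, and yet $T_0(\sigma)$ grows like $\log(1/\sigma)$. Eigenvalue estimates for the conditional covariance are therefore not enough. The proof has to use the fact that one basis serves all locations.

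## V. Results for Different Transformations

Our main result is that operator-like wavelets attain the lower bound. All inequalities are understood in $[0,\infty]$.

**Theorem 1.** *There is a constant $C=C(\mathrm L,\Psi,\Lambda)$ such that, for every admissible innovation, every basis $B$ with bound $\Lambda$, and all $\sigma,\varepsilon>0$,*
$$\mathrm{Rate}_\varepsilon(\Psi)\le C\big(1+\mathrm{Rate}_\varepsilon(B)\big),\tag{13}$$
$$\mathrm I_\sigma(\Psi)\le C\,\mathrm I_\sigma(B),\tag{14}$$
$$\mathrm S_\sigma(\Psi)\le C\,\mathrm S_\sigma(B).\tag{15}$$
*Moreover, $\mathrm I_\sigma(\Psi)\asymp T_1(\sigma)$ and $\mathrm S_\sigma(\Psi)\asymp T_0(\sigma)$. Inequalities (13) and (14) also hold for every nonsymmetric Lévy white noise. With $\mathrm L=\mathrm D$, they hold for the ramp $s(t)=t-\mathbf 1_{\{t\ge\tau\}}$, where $\tau$ is uniform on $[0,1)$.*

The proof is in Appendix B. The quantizers and entropy codes are adapted to the signal, but the wavelet basis is not. When the Haar basis is compared with orthonormal bases for $\mathrm L=\mathrm D$, the constant is absolute.

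The theorem reduces the optimization over bases to the evaluation of (12). We do this in two cases as $\sigma\to0$, with constants that now depend on the noise.

*Stable noise.* For SαS noise with $0<\alpha\le2$, the variable $X_j$ has the law of $\xi_j\mu(\Omega)$, where $\xi_j=2^{-j(\beta+2d/\alpha)}\sigma^{-2}$. For $\xi_j\ge1$, we have $\Phi_i(X_j)\asymp1$. For $\xi_j<1$, we use $\mathbb E\min(\theta,X_j)\lesssim\theta^{1-\alpha/2}\xi_j^{\alpha/2}$ in (11) and get $\Phi_1(X_j)\lesssim\xi_j^{\alpha/2}\log(\mathrm e/\xi_j)$. The sum is dominated by the level at which $\xi_j\approx1$, so that
$$T_0(\sigma)\asymp T_1(\sigma)\asymp\sigma^{-\omega},\qquad\omega=\frac{2\alpha d}{2d+\alpha\beta}.\tag{16}$$

*Isolated impulses.* Consider a nonzero symmetric compound-Poisson noise of finite variance, or $\mu=\delta_\tau$. Let $2^{j^*\beta}=\sigma^{-2}$. In (10), take $G=\{\mu(J)>0\}$ for $j\le j^*$ and $G=\emptyset$ otherwise. The $j$th term of $T_1$ is then $O(1+j)$ and $O(2^{-(j-j^*)\beta})$, respectively. Conversely, for $j\le j^*/2$, we have $X_j\ge c/\sigma$ with a probability $p\asymp2^{-jd}$. By (11), $\Phi_1(X_j)\ge\min(F_1(p),cp/\sigma)=F_1(p)$ for small $\sigma$. Hence
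$$T_1(\sigma)\asymp\log^2(1/\sigma).\tag{17}$$

*Note 1:* By (17) and Appendix B-C, every orthogonal transform coder needs order $\log^2(1/\varepsilon)$ bits for the ramp, and the Haar coder attains this order. The gap to the unconstrained optimum of [9] therefore cannot be closed by a better choice of orthonormal basis. Furthermore, rounding $\tau$ to precision $\sigma^2$ shows that $\mathbb I(s;\tilde s)=O(\log(1/\sigma))$. By (3), for small $\sigma$, the Haar basis thus minimizes the Kullback-Leibler divergence itself up to a constant factor. This gives a rigorous counterpart to the experiments of [4].

Next, we consider denoising. For a symmetric Lévy white noise, let
$$\chi(u)=bu+\int\min(1,ua^2)\,\nu(\mathrm da),\qquad N(\sigma)=\sum_{j\ge0}\min\big(2^{jd},\chi(2^{-j\beta}\sigma^{-2})\big).$$
We call the noise *unimodal* if $\nu$ has a density that is nonincreasing in $|a|$. Examples are the Gaussian, SαS, and Laplace noises, and Poisson noise with Gaussian amplitudes.

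**Theorem 2.** *Let $\Psi$ be self-similar. For every symmetric Lévy white noise, every basis $B$ with bound $\Lambda$, and every $\sigma>0$,*
$$\mathrm{MSE}_\sigma(\Psi)\lesssim\sigma^2\big(1+N(\sigma)\big)\lesssim\sigma^2\big(1+\mathrm S_\sigma(B)\big).\tag{18}$$
*If the noise is unimodal, then also $\sigma^2N(\sigma)\lesssim\mathrm{MSE}_\sigma(B)$, and hence*
$$\mathrm{MSE}_\sigma(\Psi)\le C\big(\sigma^2+\mathrm{MSE}_\sigma(B)\big).\tag{19}$$
*The constants do not depend on the noise.*

The proof is in Appendix C. The additive term $\sigma^2$ is the cost of a single coefficient. Inequality (18) compares a realizable wavelet estimator with an oracle that works in any basis, and it lacks the logarithmic factor of the worst-case oracle inequality of [16]. The least error over all bases has order $\sigma^{2-\omega}$ for SαS noise and $\sigma^2\log(1/\sigma)$ for Poisson noise with Gaussian amplitudes. For Laplace noise, $\chi(u)\asymp\log(1+u)$ and the order is $\sigma^2\log^2(1/\sigma)$.

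Finally, we show that good performance forces a wavelet structure.

**Theorem 3.** *Let $w$ be SαS noise with $0<\alpha<2$. Suppose that $B$ has bound $\Lambda$ and that $\sup_{\sigma\le1}\mathrm I_\sigma(B)/\mathrm I_\sigma(\Psi)<\infty$. Then, for every $\varepsilon>0$, there is an integer $M$ with the following property. At every level $j$, all but a fraction $\varepsilon$ of the cubes $J\in\mathcal D_j$ admit a set $A_J$ of at most $M$ indices such that*
$$\sum_{n\notin A_J}\langle u_J,b_n\rangle^2\le\varepsilon .$$

The proof is in Appendix D. In words, a near-optimal basis captures most localized atoms with a bounded number of coefficients, uniformly over the scales.

## VI. Summary and Future Studies

We have shown that, up to a constant factor, the best basis for transform coding is determined by the operator $\mathrm L$ alone. The tails of the innovation and the dependencies between its amplitudes govern the achievable rate, through (12), but they do not affect the choice of the basis. For symmetric unimodal white noises, the same is true of Bayesian denoising.

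The constant cannot be 1 in general, since the KLT is strictly better than the Haar basis in (3) for Brownian motion. We have not tried to optimize it, and our results do not decide the exact optimality that was observed in [1] for the sampled model with $\alpha\le1$.

Two other questions remain. In higher dimensions, and for fractional orders, our wavelets form a Riesz basis, and we do not know whether an orthonormal basis can satisfy Theorem 1. It would also be useful to know for which dependent or multimodal innovations (19) holds.

## Appendix A: Proof of Property 1

(a) Put $v=\mu(g^2)$. The first inequality follows from (11) and the conditional Jensen inequality. For the second, let $G$ be optimal for $y^2$, and let $G'=\{\mathbb P(G|\mu)>1/12\}$. Then $\mathbb P(G')\le12\,\mathbb P(G)$, so $F_i(\mathbb P(G'))\le12F_i(\mathbb P(G))$ by concavity. Outside $G'$, the Cauchy-Schwarz inequality gives
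$$\mathbb E[y^2\mathbf 1_G|\mu]\le\sqrt{3v^2/12}=v/2 .$$
Hence $v\le2\,\mathbb E[y^2\mathbf 1_{G^c}|\mu]$ there. It remains to use $G'$ in (10).

(b) By the chain rule and the capacity bound for the Gaussian channel,
$$\mathbb I(y;y+z)\le\mathbb H(\hat y)+\mathbb I(y;y+z\,|\,\hat y)\le\mathbb H(\hat y)+\tfrac12\mathbb E(y-\hat y)^2 .$$
For the upper bound, let $G=\{y^2>\theta\}$ be optimal and put $p=\mathbb P(G)$. Let $\hat y$ be the integer nearest to $y$ on $G$, and $0$ elsewhere. The distortion is at most $\mathbb E[y^2\mathbf 1_{G^c}]+p/4$. We have $\mathbb H(\mathbf 1_G)\le F_1(p)$ and $\sum_{k\in\mathbb Z}(1+k^2)^{-1}<4$. Gibbs' inequality then gives
$$\mathbb H(\hat y)\le F_1(p)+\mathbb E\big[\mathbf 1_G\log\big(4(1+\hat y^2)\big)\big]\le F_1(p)+p\log8+\mathbb E\log(1+y^2).$$
The claim follows because $p\le F_1(p)$.

(c) Let $t\in[1,\infty]$ be the supremum of those $t'$ for which $\mathbb P(|y|>u)\le\mathrm e^{1-u^2}$ on $[0,t']$. Let $f(u)=\max(-t,\min(t,u))$ and $v=\mathbb Ef(y)^2$.

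If $t<\infty$, approaching $t$ from both sides shows that $p:=\mathbb P(|y|>t)=\mathrm e^{1-t^2}$. Thus $F_1(p)=pt^2$. Whether or not $t$ is finite, the event $\{|y|>t\}$ therefore gives $\Phi_1(y^2)\le v$.

By construction, $\mathbb P(|f(y)|>u)\le\mathrm e^{1-u^2}$ for all $u\ge0$. The variable $f(y+z)$ is symmetric, and $|f(y+z)|\le|f(y)|+|z|$. It is thus sub-Gaussian: $\mathbb E\,\mathrm e^{af(y+z)}\le\mathrm e^{Ka^2}$ for all real $a$, with an absolute constant $K$.

The function $u\mapsto\mathbb Ef(u+z)$ is odd and increasing. On $[0,t]$, its derivative is at least $\mathbb P(-1<z<0)>1/3$. Hence $\mathbb E[f(y)f(y+z)]\ge v/3$.

Now consider the test function $af(y)f(\tilde y)-Ka^2f(y)^2$, where $\tilde y=y+z$. Its exponential has mean at most 1 under the product of the marginals. The Donsker-Varadhan inequality yields
$$\mathbb I(y;y+z)\ge(a/3-Ka^2)\,v .$$
The choice $a=1/(6K)$ completes the proof. ∎

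## Appendix B: Proof of Theorem 1

Except in Part 3, we rescale $w$ so that $\sigma=1$.

### A. Part 1: The Lower Bound (Proposition 1)

Let $|g|_{\gamma,J}$ be the Sobolev seminorm of order $\gamma$ on a cube $J$, taken in the Slobodeckij form if $\gamma$ is not an integer. Rescaling $J\in\mathcal D_j$ to $\Omega$ multiplies it by $2^{-j\beta/2}$, and $\sum_{J\in\mathcal D_j}|g|_{\gamma,J}^2\le|g|_{\gamma,\Omega}^2$. We use two standard facts.

- The distance in $H^\gamma(\Omega)$ from $g$ to the polynomials of degree less than $\gamma$ is at most $C|g|_{\gamma,\Omega}$ [21].
- By the Sobolev embedding, there is $\vartheta>0$ such that $|g(x)-g(x')|\le C|x-x'|^\vartheta(|g|_{\gamma,\Omega}+\|g\|_\infty)$.

The first fact and the vanishing moments of $h$ give $|\lambda_J(g)|\lesssim|g|_{\gamma,J}$. Therefore
$$\sum_{J\in\mathcal D_j}\lambda_J(g)^2\lesssim|g|_{\gamma,\Omega}^2 ,\tag{20}$$
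and $\|u_J\|_2\lesssim1$. The function $g=2^{-j\beta/2}h(2^j\cdot-k)$ has $\lambda_J(g)=\|h\|_2^2$ and, by (6), $\|\mathrm L^*g\|_2\lesssim1$. So $\|u_J\|_2\gtrsim1$ as well. Since $\lambda_J(g_n)=\langle u_J,b_n\rangle$, the kernels satisfy
$$\Big\|\sum_na_ng_n\Big\|_{H^\gamma(\Omega)}\lesssim\|a\|_{\ell_2},\qquad\sum_n\lambda_J(g_n)^2\ge c_0>0\quad\text{for all }J.\tag{21}$$
We use nothing else about them.

For a set $U$ of indices, define the residual
$$e_U(x)=\sum_{n\notin U}g_n(x)^2 .$$
It is continuous by (21). It decreases as $U$ grows, and
$$e_{U\cap U'}\le e_U+e_{U'} .\tag{22}$$

**Lemma 1.** *There is a constant $\eta>0$ such that, if $e_U\le18\eta2^{-j\beta}$ throughout $M$ cubes of $\mathcal D_j$, then $\#U\gtrsim M$.*

*Proof:* On each such cube, Minkowski's inequality gives $\sum_{n\notin U}\lambda_J(g_n)^2\le18\eta\|h\|_1^2$. Choose $\eta$ so that the right-hand side is $c_0/2$. Then $\sum_{n\in U}\lambda_J(g_n)^2\ge c_0/2$ by (21). Sum over the $M$ cubes and apply (20) to each $g_n$. ∎

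The next lemma is a sampling inequality of the type studied in [22].

**Lemma 2.** *There is a constant integer $\ell$ with the following property. Let $J\in\mathcal D_j$, and suppose that every subcube $K\in\mathcal D_{j+\ell}$ of $J$ contains a point $x_K$ with $e_U(x_K)<\eta2^{-j\beta}$. Then $e_U\le9\eta2^{-j\beta}$ throughout $J$.*

*Proof:* For $J=\Omega$ and any points $x_K\in K$, the Hölder estimate gives
$$\|g\|_\infty\le\max_K|g(x_K)|+C2^{-\ell\vartheta}\big(|g|_{\gamma,\Omega}+\|g\|_\infty\big).$$
For large $\ell$, we absorb the last term and rescale, which yields
$$\sup_J|g|\le2\max_K|g(x_K)|+C2^{-\ell\vartheta}2^{-j\beta/2}|g|_{\gamma,J}.\tag{23}$$
Apply this to $g=\sum_{n\notin U}a_ng_n$ and take the supremum over $\|a\|_{\ell_2}\le1$. By (21), we get $\sqrt{e_U}\le(2\sqrt\eta+C2^{-\ell\vartheta})2^{-j\beta/2}$ on $J$. It remains to take $\ell$ large. ∎

We now prove Proposition 1, writing $F$ and $\Phi$ for $F_i$ and $\Phi_i$. For each $n$, choose an optimal event for $\Phi(\mu(g_n^2))$. Let $A$ be the random set of the indices whose event occurs, and put $c_n=\mathbb P(n\in A)$. Then
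$$\sum_n\Phi(\mu(g_n^2))=\sum_nF(c_n)+\mathbb E\int e_A\,\mathrm d\mu .\tag{24}$$
Say that a set $U$ *resolves* a cube $K\in\mathcal D_{j+\ell}$ if $\inf_Ke_U<\eta2^{-j\beta}$. Let $G_K$ be the event that $A$ resolves $K$.

*Step 1: Unresolved cubes.* Fix $x$. If the cube of level $j+\ell$ that contains $x$ is not resolved by $A$, then $\eta2^{-j\beta}\le e_A(x)$. The sum of $2^{-(j+\ell)\beta}$ over these levels is therefore at most $Ce_A(x)$. Integrating against $\mu$ and taking expectations, we obtain
$$\sum_{j\ge0}\ \sum_{K\in\mathcal D_{j+\ell}}\mathbb E\big[X_K\mathbf 1_{G_K^c}\big]\lesssim\mathbb E\int e_A\,\mathrm d\mu .\tag{25}$$

*Step 2: A median at each level.* For $J\in\mathcal D_j$, let $q_J$ be the minimum of $\mathbb P(G_K)$ over the subcubes $K\in\mathcal D_{j+\ell}$ of $J$. Let $p_j$ be a median of the numbers $q_J$.

At least half of the cubes $J$ have $q_J\le p_j$. Each of them contains a cube $K$ for which, by (10),
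$$\Phi(X_{j+\ell})=\Phi(X_K)\le F(p_j)+\mathbb E\big[X_K\mathbf 1_{G_K^c}\big].$$
We average over these cubes, multiply by $2^{jd}$, and sum over $j$. With (25), this gives
$$\sum_{j\ge0}2^{jd}\Phi(X_{j+\ell})\lesssim\sum_{j\ge0}2^{jd}F(p_j)+\mathbb E\int e_A\,\mathrm d\mu .\tag{26}$$

*Step 3: Two independent pools.* Fix $j$ with $p_j>0$, and let $r=\lceil p_j^{-1}\log(4\cdot2^{\ell d})\rceil$. Take $2r$ independent copies of $A$. Let $U$ be the union of the first $r$ copies and $U'$ the union of the others.

At least half of the cubes $J\in\mathcal D_j$ have $q_J\ge p_j$. For such a cube, the probability that $U$ or $U'$ fails to resolve some subcube is at most $2\cdot2^{\ell d}(1-p_j)^r\le1/2$. When there is no failure, Lemma 2 and (22) give $e_{U\cap U'}\le18\eta2^{-j\beta}$ throughout $J$. The expected number of cubes on which this bound holds is thus at least $2^{jd}/4$. By Lemma 1 and independence,
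$$2^{jd}\lesssim\mathbb E\,\#(U\cap U')=\sum_n\mathbb P(n\in U)^2\lesssim\sum_n\min(1,c_n/p_j)^2 .\tag{27}$$

*Step 4: Summation.* For each $k\ge0$, group the levels $j$ with $2^{-k-1}<p_j\le2^{-k}$. Within a group, the sum of the numbers $2^{jd}$ is at most twice their supremum. Hence (27) implies
$$\sum_j2^{jd}F(p_j)\lesssim\sum_n\sum_{k\ge0}F(2^{-k})\min(1,2^kc_n)^2 .$$
Consider the inner sum for $c_n>0$. If $2^{-k}\ge c_n$, concavity bounds the $k$th term by $2^kc_nF(c_n)$, and these terms add up to at most $2F(c_n)$. The remaining terms add up to at most
$$\sum_{k\ge0}F(2^{-k}c_n)\le\sum_{k\ge0}2^{-k}(1+k)F(c_n)=4F(c_n).$$
So $\sum_j2^{jd}F(p_j)\lesssim\sum_nF(c_n)$.

Together with (24) and (26), this controls the levels $j\ge\ell$ of (12). For $j<\ell$, subadditivity gives $\Phi(X_j)\le2^{\ell(\beta+d)}\Phi(X_\ell)$. Proposition 1 is proved. By Property 1(a) and (c), it implies
$$T_0\lesssim\mathrm S_\sigma(B),\qquad T_1\lesssim\mathrm I_\sigma(B).\tag{28}$$

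### B. Part 2: The Upper Bound (Equations (14) and (15))

Let $\psi\in\Psi_j$ have kernel $g$ and coefficient $y_\psi$. Then $\mu(g^2)$ is at most $m^2$ times a sum of $m$ variables $X_J$ with $J\in\mathcal D_j$. By Jensen's inequality and subadditivity,
$$\Phi_i(y_\psi^2)\le m^3\Phi_i(X_j),\qquad\mathbb E\log(1+y_\psi^2)\le m^3\,\mathbb E\log(1+X_j).$$
In particular, $\mathrm S_\sigma(\Psi)\lesssim T_0$.

The logarithmic terms pay for the magnitudes of the coefficients. We show that they too are bounded by $T_1$. Using optimal threshold events, write $\Phi_1(X_k)=F_1(\pi_k)+v_k$, where $\pi_k$ is the probability and $v_k$ is the discarded energy. For $J\in\mathcal D_j$ and $k=j+t$,
$$4^{-t\beta}X_J=2^{-t\beta}\sum_{K\in\mathcal D_k,\,K\subset J}X_K .$$
A union bound over the events of these $2^{td}$ subcubes gives
$$\mathbb E\min(1,4^{-t\beta}X_J)\le\min(1,2^{td}\pi_k)+2^{-t\beta}2^{td}v_k .$$
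Since $\log(1+u)\lesssim\sum_{t\ge0}\min(1,4^{-t\beta}u)$, it follows that
$$\sum_j2^{jd}\,\mathbb E\log(1+X_j)\lesssim\sum_k2^{kd}\sum_{t\ge0}\big(\min(2^{-td},\pi_k)+2^{-t\beta}v_k\big)\lesssim\sum_k2^{kd}\big(F_1(\pi_k)+v_k\big)=T_1 .$$

We combine this with Property 1(b) and (28), and we restore $\sigma$:
$$\mathrm I_\sigma(\Psi)\le\sum_{\psi\in\Psi}\mathrm Q(y_\psi/\sigma)\lesssim T_1(\sigma)\lesssim\mathrm I_\sigma(B).\tag{29}$$
This proves (14), and (15) follows in the same way from (28). The two equivalences in the theorem follow by taking $B=\Psi$.

### C. Part 3: Coding at Equal Distortion (Equation (13))

We first claim that, for every integer $t\ge0$,
$$T_1(2^{-t\gamma}\sigma)\le2^{td}\big(1+T_1(\sigma)\big).\tag{30}$$
The levels below $t$ contribute at most $2^{td}$, because $\Phi_1\le1$. Let $X'_K$ denote the variables at the noise level $2^{-t\gamma}\sigma$. For $J\in\mathcal D_j$, the sum of $X'_K$ over the subcubes $K\in\mathcal D_{j+t}$ of $J$ is $2^{td}X_J$. Using the optimal event of $X_J$ for all of them, we get $\sum_K\Phi_1(X'_K)\le2^{td}\Phi_1(X_J)$. This proves (30).

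Now take a coder in $B$ with total entropy $R<\infty$ and distortion at most $\varepsilon$. Put $\sigma^2=\varepsilon/(R+1)$. Since $\sum_n\mathbb E(y_n-\hat y_n)^2\le\Lambda\varepsilon$, Property 1(b) and (29) give
$$T_1(\sigma)\lesssim\mathrm I_\sigma(B)\le R+\Lambda\varepsilon/\sigma^2\lesssim R+1 .\tag{31}$$
Quantize the wavelet coefficients with step $\sigma'=2^{-t\gamma}\sigma$. By (29)-(31), the resulting entropy $R'$ and distortion $\varepsilon'$ satisfy
$$R'+\varepsilon'/\sigma'^2\le C2^{td}(R+1).$$
Hence $\varepsilon'\le C2^{-t\beta}\varepsilon$. A constant value of $t$ makes $\varepsilon'\le\varepsilon$, which proves (13).

For Note 1, observe that $\sigma^2\le\varepsilon$ in (31), so that (17) gives $R+1\gtrsim\log^2(1/\varepsilon)$. The matching upper bound follows from (17) and (29) with step $\varepsilon$.

### D. Part 4: Nonsymmetric Noises and the Ramp

Part 3 uses admissibility only through (29) and the definition of $T_1$. It therefore suffices to establish (29) for a suitable $\mu$. Let $y'_n$ be the coefficients of an independent copy of the signal. The differences $y_n-y'_n$ are symmetric. By Property 1(c) and data processing,
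$$\Phi_1\big((y_n-y'_n)^2\big)\lesssim\mathbb I(y_n-y'_n;\tilde y_n-\tilde y'_n)\le2\,\mathbb I(y_n;\tilde y_n).\tag{32}$$

For a Lévy noise $w$, the symmetrized noise $w-w'$ is admissible, and we let $T_1$ refer to it. Then (32), Property 1(a), and Proposition 1 give $T_1\lesssim\mathrm I_\sigma(B)$. Moreover, $\mathrm Q(y)\le\mathrm Q(y-y')$. To see this, condition on $y'$, which does not increase the entropy on average, and keep a favorable value of $y'$ as a fixed offset. Part 2 now gives the rest of (29).

For the ramp, $y_n=\int g_n-g_n(\tau)$, and we take $\mu=\delta_\tau$. The upper bound of Part 2 applies to $g(\tau)$, since it does not use symmetry, and $\mathrm Q$ is invariant under shifts.

For the lower bound, we have $y_n-y'_n=g_n(\tau')-g_n(\tau)$. By (11), conditioning on $\tau'$ does not increase $\Phi_1$ on average. So (32) provides a point $x_0$ with
$$\sum_n\Phi_1\big((g_n(\tau)-g_n(x_0))^2\big)\lesssim\mathrm I_\sigma(B).$$
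The functions $g_n-g_n(x_0)$ satisfy (21), because point evaluation is bounded on $H^\gamma(\Omega)$ and $\lambda_J$ annihilates constants. Part 1 applies to them and gives $T_1\lesssim\mathrm I_\sigma(B)$. ∎

## Appendix C: Proof of Theorem 2

### A. Part 1 (Equation (18))

Let $\sigma=1$ and $\chi_j=\chi(2^{-j\beta})$. By (7),
$$\mathbb E\,\mathrm e^{-u\mu(J)}=\exp\Big(-|J|\Big(bu+\int(1-\mathrm e^{-ua^2})\,\nu(\mathrm da)\Big)\Big).$$
Since $1-\mathrm e^{-x}\asymp\min(1,x)$, we get $2^{jd}\Phi_0(X_j)\asymp\min(2^{jd},\chi_j)$. Thus $N\asymp T_0$, and (28) gives the second inequality in (18).

For the first inequality, assume that $N<\infty$. Let $j_0$ be the least level $j\ge j_1$ with $2^{jd}>N$. Then
$$2^{j_0d}\lesssim1+N,\qquad\sum_{j\ge j_0}\chi_j\le N<2^{j_0d}.\tag{33}$$
It is enough to exhibit one coefficient-wise estimator with error $O(1+N)$. Below level $j_0$, we keep the noisy coefficients, at a cost $O(2^{j_0d})$. At a level $j\ge j_0$, we apply a hard threshold at $t=t_j=4\sqrt{d(1+j-j_0)}$.

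Given the true coefficient $y$, the error of this rule is
$$\mathbb E\big[z^2\mathbf 1_{|y+z|>t}\big]+y^2\,\mathbb P(|y+z|\le t)\lesssim\mathrm e^{-t^2/16}+\min(1,y^2)+y^2\mathbf 1_{|y|\le2t}.\tag{34}$$
Indeed, the first term on the left is at most $\mathbb E[z^2\mathbf 1_{|z|>t/2}]$ if $|y|\le t/2$, and at most 1 otherwise. The second term is at most 4 if $|y|>2t$, by Chebyshev's inequality.

Summed over all wavelets, the first two terms on the right of (34) have expectations $O(2^{j_0d})$ and $O(T_0)$. It remains to treat the third term.

Write $y=\langle w,g\rangle$, and call an impulse $(x,a)$ *large* if $|ag(x)|>4t$. The number of large impulses is a Poisson variable, whose mean we denote by $\pi$. Let $y^\circ$ be what remains of $y$ when they are removed. It is centered, with variance
$$v=b\|g\|_2^2+\iint a^2g(x)^2\,\mathbf 1_{|ag(x)|\le4t}\,\mathrm dx\,\nu(\mathrm da).$$
If there is no large impulse, then $y=y^\circ$. If there is exactly one and $|y|\le2t$, then $|y^\circ|>2t\ge|y|$. Two or more occur with probability at most $\pi^2/2$. Hence
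$$\mathbb E\big[y^2\mathbf 1_{|y|\le2t}\big]\le v+2t^2\pi^2 .$$

By (33), $\pi\lesssim2^{-jd}\chi_j\le2^{-(j-j_0)d}$, so that $t^2\pi\lesssim1$. The terms $t^2\pi^2$ therefore add up to $O(\sum_{j\ge j_0}\chi_j)=O(N)$. So do the terms $b\|g\|_2^2$.

By (8) and a change of variables, the remaining parts of the variances $v$ add up to at most
$$C\sum_\phi\iint\Xi\big(2^{-j_0\beta}a^2\phi(x)^2\big)\,\mathrm dx\,\nu(\mathrm da),\qquad\Xi(u)=\sum_{i\ge0}2^{-i\beta}u\,\mathbf 1_{\{2^{-i\beta}u\le C_1(1+i)\}},$$
for some constant $C_1\ge1$. We claim that
$$\Xi(u)\lesssim\sum_{i\ge0}\min(1,2^{-i\beta}u).$$
This is clear for $u\le1$. For $u>1$, let $i_0$ be the first index at which the indicator equals 1. Then $\Xi(u)\lesssim2^{-i_0\beta}u\lesssim1+i_0$, while the right-hand side is at least $\max(1,i_0)$.

The profiles are bounded and compactly supported, so the claim bounds the last contribution by $C\sum_{j\ge j_0}\chi_j\le CN$. This proves (18).

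### B. Part 2 (Equation (19))

If the noise is unimodal, then the Lévy measure of $y=\langle w,g\rangle$ also has a symmetric density that is nonincreasing in $|a|$. A symmetric infinitely divisible law with such a Lévy measure is unimodal [23, Sec. 54]. By Khinchin's representation, $y$ then has the law of $Z\xi$, where $\xi$ is uniform on $[-1,1]$ and $Z\ge0$ is independent of $\xi$.

Let $\mathrm m(a)$ be the least mean-square error in estimating $a\xi$ from $a\xi+z$. For $a\le1$, this observation can be simulated from $\xi+z$, so $\mathrm m(a)\ge a^2\mathrm m(1)$. For $a>1$, we reveal which of $\lceil a\rceil$ equal subintervals contains $a\xi$. This gives $\mathrm m(a)\ge\mathrm m(a/\lceil a\rceil)\ge\mathrm m(1)/4$.

Revealing $Z$ can only reduce the error. Hence
$$\mathbb E\big(y-\mathbb E[y|y+z]\big)^2\ge\tfrac14\mathrm m(1)\,\mathbb E\min(1,Z^2)\ge\tfrac14\mathrm m(1)\,\mathbb E\min(1,y^2).$$
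Since $\mathrm m(1)>0$, we obtain $\mathrm{MSE}_\sigma(B)\gtrsim\sigma^2\mathrm S_\sigma(B)\gtrsim\sigma^2N(\sigma)$. With (18), this proves (19). ∎

## Appendix D: Proof of Theorem 3

Here the constants may also depend on the noise and on $B$. The coefficient $y_n$ is SαS, with a scale proportional to $\|g_n\|_\alpha$. The tail estimate for stable laws, Property 1(c), and (16) give
$$\sum_n\min\big(1,\|g_n\|_\alpha^\alpha/\sigma^\alpha\big)\lesssim\mathrm S_\sigma(B)\lesssim\mathrm I_\sigma(B)\lesssim\sigma^{-\omega}\qquad(\sigma\le1).\tag{35}$$

Let $q=\max(1,\alpha)<2$. For $J=2^{-j}(k+\Omega)$, put $f=2^{j\beta/2}g_n(2^{-j}(k+\cdot))$. Then $\lambda_J(g_n)=\int fh$ and $|f|_{\gamma,\Omega}\lesssim1$. We claim that $|\lambda_J(g_n)|^q\lesssim\|f\|_\alpha^\alpha$.

- If $\alpha\ge1$, this is Hölder's inequality.
- If $\alpha<1$ and $\|f\|_\alpha>1$, it follows from (20).
- If $\alpha<1$ and $\|f\|_\alpha\le1$, apply (23) on $\Omega$ at points where $|f|^\alpha$ does not exceed its average over the subcube. This gives $\|f\|_\infty\lesssim1$, so that $\|f\|_1\lesssim\|f\|_\alpha^\alpha$.

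Summing over the cubes, we obtain
$$\sum_{J\in\mathcal D_j}|\lambda_J(g_n)|^q\lesssim2^{j(d+\alpha\beta/2)}\|g_n\|_\alpha^\alpha .\tag{36}$$

Fix a small $\zeta>0$. For a level $j$ with $\zeta2^{jd}\ge1$, choose $\sigma$ so that $\sigma^{-\omega}=\zeta2^{jd}$. Then $2^{j(d+\alpha\beta/2)}\sigma^\alpha$ depends only on $\zeta$. Let $W=\{n:\|g_n\|_\alpha>\sigma\}$. By (35), $\#W\lesssim\zeta2^{jd}$. It follows from (20), (35), and (36) that
$$2^{-jd}\sum_{J\in\mathcal D_j}\sum_{n\in W}\lambda_J(g_n)^2\le C\zeta,\qquad2^{-jd}\sum_{J\in\mathcal D_j}\sum_{n\notin W}|\lambda_J(g_n)|^q\le C_\zeta .$$

Take $\zeta=\varepsilon^2/(4C)$. By Markov's inequality, all but a fraction $\varepsilon$ of the cubes satisfy
$$\sum_{n\in W}\lambda_J(g_n)^2\le\varepsilon/2,\qquad\sum_{n\notin W}|\lambda_J(g_n)|^q\le2C_\zeta/\varepsilon .$$
For such a cube, let $A_J$ index the $M$ largest terms of the second sum. The squares of the other coefficients outside $W$ add up to at most $(2C_\zeta/\varepsilon)^{2/q}M^{1-2/q}$. This is at most $\varepsilon/2$ for a value of $M$ that does not depend on $j$. The finitely many remaining levels are covered by enlarging $M$. ∎
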